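# Detumbling with Uniform Dwell-Time Transmission: Exponential Time for Triaxial Bodies under Worst-Case Actuator Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of a uniform lower bound $\tau$ on the inter-transmission times for a fully actuated rigid body with three distinct principal moments. The commanded torque is held constant in the body frame between transmissions. It is applied with a worst-case, time-varying error of relative size $0<\delta\le 1/2$. From the angular velocity $Rn$, with the unit vector $n$ off the major and minor axes, every controller needs time at least $\exp((\delta\varrho(n)-o(1))\tau R)$ to detumble as $R\to\infty$, where $\varrho$ is explicit. This holds even with exact state information and unlimited torque. For small $\delta$, an event-triggered controller attains the exponent up to $O(\delta^2)\tau R$. If an arbitrarily small absolute error is also allowed, no controller keeps all solutions bounded. With an absolute error $\varepsilon$ alone, the least torque that keeps a large spin $R$ about the intermediate axis bounded has the exact order $\varepsilon\sqrt{\tau R/\log(\tau R)}$.

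## I. Introduction

### A. Background and Motivations

Synergistic control is used in attitude stabilization because it makes global stability robust (cf. [2]). Zhu, Casau and Silvestre [1] implement it over an event-triggered controller-to-actuator channel. For the rigid body, they obtain global asymptotic stability of a sublevel set together with *dwell-time transmission*: along each solution, the inter-transmission times have a positive lower bound.

That bound depends on the solution, whereas the hardware limit that motivates it is a single number. This leads us to ask what global performance remains possible for the rigid body if one dwell-time must serve all solutions and the actuator is slightly imperfect.

The literature suggests no answer. The framework in [3] gives dwell-times that are uniform on bounded sets of initial states. The work [4] shows that common event generators can lose their dwell-time under small disturbances, which does not exclude better generators. Sufficient conditions for robust global stabilization at a fixed sampling rate are given in [5]. Impossibility results for all sampled-data controllers are known for scalar plants with a large nonparametric uncertainty [6]. For spacecraft, sampling instabilities are known for particular magnetic detumbling laws [7]. We know of no earlier obstruction that applies to all held-torque controllers of the fully actuated rigid body.

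### B. Challenges and Approaches

A small constant torque has no first-order secular effect on a certain integral $\rho$ of the free motion. This follows from classical averaging (cf. [8], [9], and see [10] for constant torques of finite size), and we do not claim it as new. It suggests that a held torque does a limited amount of useful work, while its error can do harm throughout the hold. Two challenges stand between this observation and a theorem.

The first challenge is that averaging degenerates at the separatrix, and the estimates available there exclude an exceptional set of initial states (cf. [11]). A controller can aim at that set. For instance, without errors, one hold removes any spin about the intermediate axis. We construct an error with a hysteresis switch that expels the state from this axis, and we obtain an estimate with no exceptional states.

The second challenge is that a torque of unlimited size need not be a perturbation of the free motion. We treat large torques by combining volume preservation with the Brunn–Minkowski inequality.

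Together, these arguments show that only exponentially small torques can make guaranteed progress.

### C. Contributions

For triaxial bodies, a uniform dwell-time, and worst-case time-varying errors:

1. We prove that a small relative error makes the optimal detumbling time exponential in the initial speed, in each direction other than the major and minor axes. We identify the exponent to first order in the error (Theorem 1).
2. We prove that relative and absolute errors together rule out global boundedness, however small they are. This happens for no body with a repeated principal moment (Theorem 2).
3. For absolute errors alone, we determine up to constants the least torque that recovers a fast spin about the intermediate axis (Theorem 3).

### Notations

The standard basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the inertia matrix and may change between occurrences. We write $f\sim g$ if $f/g\to1$. Constants in $O(\cdot)$ may depend on the parameters held fixed. Integrals without a differential are over time, and differential relations hold almost everywhere.

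## II. Preliminaries

### A. Plant

We consider the angular velocity dynamics of [1, §V] with a torque error $d$:

$$J\dot\omega=J\omega\times\omega+\hat u+d,\qquad |d|\le\varepsilon+\delta|\hat u|. \tag{1}$$

Here $J=\operatorname{diag}(J_1,J_2,J_3)\succ0$ and $\hat u$ is the held torque. A measurable $d$ satisfying the bound is *admissible*. The body is *triaxial* if its principal moments are distinct. Unless stated otherwise, we assume $J_1<J_2<J_3$. Put

$$\gamma_1=\frac{J_3-J_2}{J_1},\qquad\gamma_2=\frac{J_3-J_1}{J_2},\qquad\gamma_3=\frac{J_2-J_1}{J_3},$$

$$\varrho(\omega)=\sqrt{\gamma_1\gamma_3\omega_2^2+\gamma_2\min\{\gamma_3\omega_1^2,\gamma_1\omega_3^2\}}. \tag{2}$$

The function $\varrho$ vanishes exactly on the major and minor axes.

### B. Controllers with Uniform Dwell-Time Transmission

**Definition 1 ($\tau$-Controller).** A $\tau$-controller selects finitely or infinitely many times $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\ge\tau$, and values $u_j\in\mathbb R^3$. The torque $\hat u$ equals $u_j$ from $t_j$ until the next transmission, if any. The transmissions in $[0,t]$ may depend arbitrarily on the initial state and on the restriction of $d$ to $[0,t]$, up to null sets.

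**Remark 1.** The definition allows continuous and exact monitoring of the attitude and the angular velocity, as well as logic variables, clocks and unlimited memory. It thus covers periodic, self-triggered and event-triggered controllers.

**Definition 2 (Detumbling Time and Least Torque).** Fix $\omega_f>0$.

- $T(\omega_0)$ is the infimum of the times $T$ such that some $\tau$-controller ensures $|\omega(t)|\le\omega_f$ for all $t\ge T$ and all admissible $d$, when $\omega(0)=\omega_0$.
- $U(R)$ is the infimum of the numbers $U$ such that some $\tau$-controller with $|\hat u|\le U$ keeps $\omega$ bounded for each admissible $d$, when $\omega(0)=R\mathbf e_2$.

### C. Normalized Dynamics

Measure time in units of $\tau$ and set

$$(x,y,z)=\tau\big(-\sqrt{\gamma_2\gamma_3}\,\omega_1,\ \sqrt{\gamma_1\gamma_3}\,\omega_2,\ \sqrt{\gamma_1\gamma_2}\,\omega_3\big).$$

After a diagonal rescaling of the torques, (1) becomes

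$$\dot x=yz+v_1,\qquad\dot y=-xz+v_2,\qquad\dot z=xy+v_3,\qquad v=u+d, \tag{3}$$

with dwell-time $1$ and $\|d\|\le\varepsilon+\delta\|u\|$. Here $\varepsilon$ has been rescaled, and $\|v\|^2=g_1v_1^2+v_2^2+g_3v_3^2$ with $g_1,g_3>0$ depending only on $J$. Propositions and lemmas are stated in these units, and theorems in the original ones.

The form of (3) is preserved by changing the signs of two coordinates. It is also preserved by exchanging $x$ and $z$, which exchanges $g_1$ and $g_3$.

The variables $p=x+z$ and $q=x-z$ satisfy

$$\dot p=yp+v_1+v_3,\qquad \dot q=-yq+v_1-v_3. \tag{4}$$

The separatrix $pq=0$ divides the state space into four open *sectors*. Define

$$X=\frac{|p|+|q|}2,\qquad Z=\frac{|p|-|q|}2,\qquad\Delta=|pq|=X^2-Z^2,$$

$$\rho=\sqrt{y^2+Z^2}=\tau\varrho(\omega),\qquad r=\sqrt{y^2+X^2}=\sqrt{\rho^2+\Delta}.$$

In each sector, $(X,Z)$ is one of $\pm(x,z)$ and $\pm(z,x)$. Let $(v_X,v_Z)$ be the corresponding one of $\pm(v_1,v_3)$ and $\pm(v_3,v_1)$. When $\rho>0$, write $y+iZ=\rho e^{i\psi}$ with $\psi$ continuous. When $\Delta>0$, put $\chi=\operatorname{artanh}(Z/X)$. Since $\sinh\chi=Z/\sqrt\Delta$, we have $|\chi|\le\log(1+2\rho/\sqrt\Delta)$.

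**Proposition 1.** Each solution of (3) satisfies $|\dot\rho|\le|v|$ and $|\dot r|\le|v|$. While it stays in one sector,

$$\rho\dot\rho=yv_2+Zv_Z,\qquad\dot\Delta=2(Xv_X-Zv_Z),\qquad\dot\chi=y+\frac{Xv_Z-Zv_X}{\Delta}, \tag{5}$$

and, if also $\rho>0$,

$$|\dot\psi-X|\le\frac{|v|}\rho,\qquad\Big|\int_s^tZ\Big|\le\pi+\int_s^t\frac{|v|}\rho. \tag{6}$$

*Proof.* The functions $\rho$ and $r$ are the minimum and maximum of $|(x,y)|$ and $|(y,z)|$. Each of these changes at a rate of at most $|v|$. In a sector, $(X,y,Z)$ satisfies (3) with the input $(v_X,v_2,v_Z)$. Differentiation gives (5) and the first bound in (6). The angle $\phi=\arg(X+iy)\in[-\pi/2,\pi/2]$ satisfies $|\dot\phi+Z|\le|v|/r$, which gives the second. ∎

### D. Three Estimates

The first estimate bounds what a held torque can achieve against a well-chosen error.

**Proposition 2.** Fix $\theta\in(0,1/2]$. There exist $c,C,C_0>0$, depending only on $J$ and $\theta$, with the following property. Let $k\ge2$ and $m>0$, and let $u$ be constant with $\|u\|\le m$. Put $\rho_0=\rho(0)$ and $D=\max\{\Delta(0),m\}$. Suppose that

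$$\rho_0^2\ge C_0km,\qquad0<h\le\rho_0/(C_0m).$$

Then some $d$ with $\|d\|\le m/k$ yields, for all $t\in[0,h]$,

$$\rho(t)-\rho_0\ge\frac{cm}k\,t-\frac{Cm}{\rho_0}L,\qquad L=\log\Big(2+\frac{\rho_0^2}D\Big)+k\log(k+\rho_0h). \tag{7}$$

If $k$, $h$ and $\kappa>0$ are fixed and $D\le e^{-\kappa\rho_0}$, the same $d$ also yields

$$\rho(t)-\rho_0\ge m\Big(\frac{1-\theta}k\,t-\frac{\log(1/m)}{\rho_0}-o(1)\Big), \tag{8}$$

uniformly as $\rho_0\to\infty$.

*Proof.* See Appendix A. ∎

The second estimate is used for large torques.

**Proposition 3.** Let $k\ge2$ and $m>0$, and let $u$ be constant with $\|u\|\le m$. From each initial state, some $d$ with $\|d\|\le m/k$ yields $\rho(1/2)\ge ck^{-3/2}m$.

*Proof.* See Appendix B. ∎

The third estimate describes a *half-turn*, namely a time interval on which $\psi$ increases by $\pi$.

**Proposition 4.** Let a solution with $|v|\le m$ start in the sector $x>|z|$, with values $\rho_0$ and $\Delta_0$. Put $\ell=\log(\rho_0^2/\Delta_0)$. Uniformly as $m/\Delta_0\to0$ and $\ell\to\infty$, the solution completes a half-turn in a time $\sim\ell/\rho_0$ without leaving the sector. On this half-turn,

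$$\dot\psi\sim x,\qquad\rho\sim\rho_0,\qquad|\Delta-\Delta_0|\le Cm,\qquad\int|y|\sim\ell.$$

*Proof.* See Appendix C. ∎

## III. Defeating a Held Torque

We now construct errors under which $\rho$ has increased by the end of a hold, whenever the controller chooses to end it.

**Lemma 1.** Let $C_0$ correspond to $\theta=1/2$ in Proposition 2. There exists $C_2\ge1$, depending only on $J$, with the following property. Let $k\ge2$ and $m>0$, let $u$ be constant with $\|u\|\le m$, and put $h(s)=\min\{1,s/(C_0m)\}$. Suppose that

$$s\,h(s)\ge C_2k\big[\log(2+s^2/m)+k\log(k+s\,h(s))\big]\qquad\text{for all }s\ge\rho(0). \tag{9}$$

Then some $d$ with $\|d\|\le m/k$ yields $\rho(t)\ge\rho(0)+cmt/k$ for all $t\ge1/2$.

*Proof.* Condition (9) implies $s^2\ge C_0km$. We apply Proposition 2 on consecutive blocks, giving the length $h(\rho_0)$ to a block that starts at $\rho_0$. For large $C_2$, (7) and (9) give

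$$\rho(t)-\rho_0\ge\frac{cm}k\Big(t-\frac{h(\rho_0)}4\Big),$$

with $t$ measured from the start of the block. Each complete block thus increases $\rho$, so (9) persists and the block lengths do not decrease. Summing gives $\rho(t)-\rho(0)\ge(cm/k)(3t-1)/4$. Finally, $3t-1\ge t$ for $t\ge1/2$. ∎

The next lemma covers every torque that is not exponentially small.

**Lemma 2.** For $k\ge2$ and $0<\kappa<1/k$, there exist $\rho_*,c_*>0$ with the following property. Suppose that $u$ is constant and

$$\rho(0)\ge\rho_*,\qquad\|u\|\le m,\qquad m\ge e^{-\kappa\rho(0)}.$$

Then some $d$ with $\|d\|\le m/k$ yields $\rho(t)\ge\rho(0)+c_*mt$ for all $t\ge1$.

*Proof.* **Case 1: $m\ge1$.** There exists $M_k$ such that the inequality in (9) holds whenever $s\ge M_k$ and $s^2\ge M_km$. Indeed, if $h(s)=1$, its right side is $O(\log s)$. Otherwise its left side is $s^2/(C_0m)$ and its right side is $O(\log(s^2/m))$.

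If $\rho(0)^2\ge M_km$, we apply Lemma 1. If not, then $m>\rho(0)^2/M_k$. For large $\rho_*$, Proposition 3 then gives

$$\rho(1/2)\ge ck^{-3/2}m\ge\max\{\rho(0),\sqrt{M_km}\},$$

and we apply Lemma 1 from time $1/2$.

**Case 2: $m<1$.** Choose $\theta\in(0,1/2]$ with $\kappa k<(1-\theta)^2$. Let $c\le1/2$ and $C$ be the corresponding constants in (7). Put $h=1+2/c$ and $\kappa'=c/(4Ck)$. For large $\rho_*$, Proposition 2 applies to each block of length $h$ that starts at $\rho_0\ge\rho(0)$.

If $D\ge e^{-\kappa'\rho_0}$, then $L\le\kappa'\rho_0+O(\log\rho_0)$, and (7) gives $\rho(t)-\rho_0\ge(cm/k)(t-1/2)$. Otherwise we use (8) together with $\log(1/m)\le\kappa\rho_0$. In both cases,

$$\rho(t)-\rho_0\ge g\,\frac mk\,(t-1+\theta)\qquad\text{for some }g\in[c,1].$$

A complete block therefore gains at least $2m/k$, and an incomplete block loses at most $m/k$. The total gain is at least $c\theta m/k$ for $1\le t\le h$, and at least $(2\lfloor t/h\rfloor-1)m/k$ for $t>h$. Both bounds are at least $c_*mt$ for a suitable $c_*>0$. ∎

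**Remark 2.** These errors depend only on the state and the torque at the start of the hold. Against a given controller, we follow such an error until the next transmission and then start a new one. Causality ensures that the restart changes no earlier transmission.

## IV. Guaranteeing Detumbling

We next construct controllers that match the limits imposed by Section III. Fix $M\ge1$ such that $|w_1|+|w_3|\le M\|w\|/4$ for all $w\in\mathbb R^3$.

### A. Relative Errors

The following controller keeps the state exponentially close to the separatrix and transmits at every $N$th zero of $\omega_2$, with $N$ odd.

**Lemma 3.** There exists $\delta_0\in(0,1/4]$, depending only on $J$, with the following property. Let $\varepsilon=0$, $0<\delta\le\delta_0$ and $r_f>0$. If $R=r(0)$ is sufficiently large, some controller with dwell-time $1$ ensures

$$r(t)\le r_f\qquad\text{for all }t\ge\exp\big(\delta\rho(0)+C\delta^2R\big).$$

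*Proof.* By symmetry, we assume $x(0)\ge|z(0)|$. Let $N$ be the largest odd integer with $N\delta(1+\delta)<1$, so that $N\ge1/\delta-3$. With a constant $C_3>0$ determined below, put

$$\bar\rho=\rho(0)+C_3\delta R,\qquad\Delta_*=e^{-(1+\delta)\bar\rho/N},\qquad\mu=\Delta_*/R.$$

**Approach.** Hold $\mu\mathbf e_1$ until both $t\ge1$ and $\Delta\ge1$. Then hold $-\mu\mathbf e_1$ until $\Delta=\Delta_*$. For small $\delta_0$, we have $|d_1|+|d_3|\le\mu/2$. By (4), the first hold gives $p,q>0$ for $t>0$. In the two holds, respectively,

$$\mu\sqrt\Delta\le\mu x\le\pm\dot\Delta\le3\mu x,\qquad|\dot\rho|\le|(d_2,d_3)|\le C\delta\mu.$$

Their total duration is thus at most $CR/\mu$, and $\rho\le\bar\rho$ for a constant $C_3$ depending only on $J$. The second hold lasts longer than $1$, since $|\dot\Delta|\le C\mu R\to0$.

From now on, if $\rho\le r_f/2$ at the end of a hold, we transmit $0$ and stop. After that, $d=0$ and $r$ is constant. If we do not stop at once, we first hold $0$ until the first zero of $y$ at least one time unit later. By Proposition 4, this takes time $O(R)$.

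**Descent.** Each further hold starts at a zero of $y$, lasts $N$ half-turns, and uses

$$u=\mu(s_1M\delta,\ s_2,\ 0).$$

Here $s_1=1$ if $\Delta\le\Delta_*$ at the transmission, and $s_1=-1$ otherwise. The sign $s_2$ is opposite to that of $y$ on the first half-turn. For small $\delta_0$, we have $\|u\|\le(1+\delta)\mu$, and hence

$$|d_2|\le\delta(1+\delta)\mu,\qquad|d_1|+|d_3|\le M\delta\mu/2.$$

We show by induction that each hold starts with $\Delta=\Delta_*+O(\mu)$ and $r_f/2<\rho\le\bar\rho$. Under these conditions, Proposition 4 applies to the $N$ half-turns with $\ell\sim(1+\delta)\bar\rho/N$. The hold lasts $\sim N\ell/\rho$, which exceeds $1$ and is $O(R)$.

By (5), $\dot\Delta$ has the sign $s_1$. Thus $\Delta$ moves toward $\Delta_*$ and overshoots it by at most $CN\mu$, so the bound on $\Delta$ does not deteriorate.

Since $N$ is odd, we have $s_2\int y\sim-\ell$ over the hold. Also, $\int|y|\sim N\ell$ and $\int|z|\le\int x\sim N\pi$. By (5), the change of $\rho^2/2$ is at most

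$$-\mu\ell\big(1-N\delta(1+\delta)-o(1)\big)+O(\mu).$$

This is at most a negative constant times $\mu R$, which completes the induction.

The descent therefore stops after $O(R/\mu)$ holds, with $r^2=\rho^2+\Delta\le r_f^2$. The total time is $O(R^3/\Delta_*)$. The claim follows from $\log(1/\Delta_*)\le\delta(1+\delta)\bar\rho/(1-3\delta)$ and $\rho(0)\le R$. ∎

We can now state the main result.

**Theorem 1.** Let the body be triaxial, let $\tau,\omega_f>0$ and $\varepsilon=0$, and let $n$ be a unit vector with $\varrho(n)>0$. If $0<\delta\le1/2$, then

$$\liminf_{R\to\infty}\frac{\log T(Rn)}{\tau R}\ge\delta\varrho(n).$$

If $0<\delta\le\delta_0$, then also

$$\limsup_{R\to\infty}\frac{\log T(Rn)}{\tau R}\le\delta\varrho(n)+C\delta^2.$$

The constants $\delta_0$ and $C$ depend only on $J$.

*Proof.* In normalized units, $\rho_0=\rho(0)=\tau R\varrho(n)$ and $r(0)\le C\tau R$. The upper bound is therefore Lemma 3.

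For the lower bound, fix $0<\kappa<\delta$, and put $k=1/\delta$ and $\bar m=e^{-\kappa(\rho_0-1)}$. At a transmission with $\|u_j\|\ge\bar m$ and $\rho(t_j)\ge\rho_0-1$, use Lemma 2 with $m=\|u_j\|$. At any other transmission, use $d=0$.

A hold of the first kind gives $\rho(t)\ge\rho(t_j)$ for $t\ge t_j+1$. A hold with $\|u_j\|<\bar m$ gives $\dot\rho\ge-C\bar m$. By induction,

$$\rho(t)\ge\rho_0-C\bar mt\ge\rho_0-1$$

at each $t\le1/(C\bar m)$ that is a transmission time or lies at least one unit after the latest transmission. Each closed interval of length $1$ contains a time of one of these two types. For large $R$, the normalized detumbling time is thus at least $1/(C\bar m)-1$. We conclude by letting $R\to\infty$ and then $\kappa\to\delta$. ∎

An absolute error also defeats the exponentially small torques.

**Theorem 2.** Let $\tau>0$.

1. Suppose that the body is triaxial and $\varepsilon,\delta>0$. There exists $\varrho_*$ such that, for each $\tau$-controller and each initial state with $\varrho(\omega(0))\ge\varrho_*$, some admissible error yields $\limsup_{t\to\infty}|\omega(t)|/t>0$.
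2. Suppose that two principal moments are equal. There exist $\varepsilon,\delta>0$, a ball, and a $\tau$-controller such that, for all initial states and admissible errors, $\omega$ enters the ball in time $O(1+|\omega(0)|)$ and stays there.

*Proof.* 1) In normalized units, take $k=\max\{2,1/\delta\}$ and $\kappa=1/(2k)$. In the $j$th hold, put $m=\|u_j\|+k\varepsilon$. Then $m/k\le\varepsilon+\delta\|u_j\|$, and $m\ge k\varepsilon\ge e^{-\kappa\rho}$ for all large $\rho$. By Lemma 2 and induction, $\rho(t)\ge\rho(0)+c_*k\varepsilon t$ at each transmission. If there is a last transmission, this also holds for all large $t$.

2) We use the original units and label the axes so that $J_1=J_2$. With $w=\omega_1+i\omega_2$ and $v=\hat u+d$,

$$J_1\dot w=i(J_3-J_1)\omega_3w+v_1+iv_2,\qquad J_3\dot\omega_3=v_3.$$

Every $\tau$ time units, transmit $-m(w/|w|,\operatorname{sgn}\omega_3)$, reading undefined entries as $0$. Take $\varepsilon=m/8$ and $\delta=1/16$, so that $|d|\le m/4$.

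Then $|\omega_3|$ decreases at a rate of at least $3m/(4J_3)$ until it first vanishes, and afterward $|\omega_3|\le2m\tau/J_3$. In the meantime, $|w|$ grows at a bounded rate. Fix $m$ small. In each later hold that starts with $|w|$ above a fixed threshold, $\arg w$ changes by at most $\pi/3$. In such a hold, $J_1\frac{d}{dt}|w|\le-m/2+m/4$, which proves the claim. ∎

### B. Absolute Errors

When $\delta=0$, a larger torque brings no larger error, and a different controller becomes useful. Near the separatrix, one torque component biases the mean of $y$, and a second component works against that mean.

**Lemma 4.** Let $\delta=0$ and $\varepsilon>0$. For all large $R$, some controller with dwell-time $1$ and $\|u\|\le C\varepsilon\sqrt{R/\log R}$ steers $(0,R,0)$ into a ball independent of $R$ and keeps the state there.

*Proof.* Hold $M\varepsilon\mathbf e_1$ until $\Delta=R^{3/2}$, and then $-M\varepsilon\mathbf e_1$ until $\Delta=R^{2/3}$. As in Lemma 3, we have $x>|z|$ for $t>0$ and $M\varepsilon\sqrt\Delta\le\pm\dot\Delta\le3M\varepsilon x$. Both holds last $O(R^{3/4})$, so $\rho\sim R$. Both last longer than $1$, since $\dot\Delta=O(R)$.

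We then repeat the following cycle. It starts with $x>|z|$, a large value $\rho=\rho_0$, and $\Delta/\rho_0^{2/3}\in[1/2,2]$. Choose $s\in\{-1,1\}$ and put

$$\mu=20M\varepsilon\sqrt{\rho_0/\log\rho_0},\qquad H=12M\varepsilon\rho_0/\log\rho_0.$$

Hold $(M\varepsilon,-s\mu,-\mu)$ until $\Delta=H$, and then $(-M\varepsilon,-s\mu,-\mu)$ until $\Delta=\rho_0^{2/3}$.

**Duration.** Start the clock at the beginning of the cycle. Consider the times $t\le12$ before the cycle ends or the state leaves the sector. Then $\rho\sim\rho_0$, and (6) gives $|\int_0^tz|\le4$. By (5), the function $K=\Delta-2\mu\int_0^tz$ satisfies

$$|K-\Delta|\le8\mu=o(\rho_0^{2/3}),\qquad M\varepsilon x\le\pm\dot K\le3M\varepsilon x$$

in the two holds, respectively. Hence $\rho_0^{2/3}/4\le\Delta\le2H$, and the state does not leave the sector.

By Proposition 4, each half-turn has $\int x\sim\pi$. Its duration lies between $1-o(1)$ and $4/3+o(1)$ times $\log\rho_0/\rho_0$. In each hold, $K$ must travel a distance $\sim H$. Each hold therefore lasts between $4/\pi-o(1)>1$ and $16/\pi+o(1)<6$. In particular, the cycle ends before time $12$.

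**Effect.** By (5), $y\ge\dot\chi+\mu x/(2\Delta)$. Moreover, $\chi=O(\log\rho_0)$, $\Delta\sim K$, and $\int|\dot K|/K\sim\frac23\log\rho_0$ over the cycle. For large $\rho_0$, it follows that

$$\mu\int y\ge\frac{\mu^2\log\rho_0}{10M\varepsilon}=40M\varepsilon\rho_0.$$

The change of $\rho^2/2$ equals $-s\mu\int y$ up to a term of magnitude

$$\Big|\int(yd_2+zd_3-\mu z)\Big|\le30M\varepsilon\rho_0+4\mu.$$

Thus $\rho$ moves in the direction $-s$ by at least $\varepsilon$ and by at most $o(\rho_0)$. The final state can start a new cycle.

Fix $R_1$ such that these estimates hold for $\rho_0\ge R_1/2$. Use $s=1$ if $\rho_0\ge R_1$, and $s=-1$ otherwise. The starting values stay in $[R_1/2,2R]$ and eventually remain in $[R_1/2,2R_1]$. This proves both the torque bound and the ultimate bound. ∎

**Theorem 3.** Let the body be triaxial, and fix $\tau,\varepsilon>0$ and $\delta=0$. For all sufficiently large $R$,

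$$c\,\varepsilon\sqrt{\frac{\tau R}{\log(\tau R)}}\le U(R)\le C\,\varepsilon\sqrt{\frac{\tau R}{\log(\tau R)}},$$

where $c$ and $C$ depend only on $J$.

*Proof.* Normalization preserves $U/\varepsilon$ and gives the initial state $(0,R',0)$ with $R'=\sqrt{\gamma_1\gamma_3}\,\tau R$. Lemma 4 gives the upper bound.

For the lower bound, put $k=c_3\sqrt{R'/\log R'}$ and $m=k\varepsilon$. For large $R'$ and all $s\ge R'$, we have $h(s)=1$, and the right side of (9) is at most $Ck^2\log s\le Cc_3^2s$. Hence (9) holds for a small $c_3$ depending only on $J$. If $\|u_j\|\le m$ for all $j$, applying Lemma 1 in each hold makes $\rho$ unbounded. ∎

## V. Application

The synergistic attitude law in [1, §V] is

$$\kappa_s=\pm k_1\mathfrak e-k_2\omega, \tag{10}$$

where $k_1,k_2>0$, $\mathfrak e$ is the vector part of the attitude quaternion, and the logic variable selects the sign. No redesign of the event generator can give this law both a uniform dwell-time and global robustness to the errors in (1).

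**Corollary 1.** Let the body be triaxial. Consider a zero-order-hold implementation of (10), with any event-triggering condition and any auxiliary states. Suppose that, under admissible errors, its maximal solutions exist for all $t\ge0$ and its transmissions are at least $\tau$ apart. Then, starting from $\hat u=0$, it is subject to the lower bound of Theorem 1 when $\varepsilon=0$ and $0<\delta\le1/2$. When $\varepsilon,\delta>0$, it has solutions with unbounded angular velocity.

*Proof.* The errors in the proofs of Theorems 1 and 2 are built hold by hold along one solution. The only new feature is that the initial hold may be shorter than $\tau$. In that case, since its value is $0$, it changes $\rho$ by at most $C\varepsilon$ in normalized units. This is absorbed by increasing the initial speed. ∎

The next two examples show that the uniform spacing of all transmissions is essential. In both, $\delta<1$ and $\varepsilon\ge0$ are arbitrary.

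**Example 1 (Solution-Dependent Dwell-Time).** Transmit (10) at time $0$ and whenever $k_2|\omega-\omega(t_j)|$ reaches $1$. Then $|\hat u+k_2\omega|\le k_1+1$, and

$$\frac d{dt}\,\frac{\omega^\top J\omega}2\le-(1-\delta)k_2|\omega|^2+(2k_1+2+\varepsilon)|\omega|.$$

Hence $\omega$ settles in a fixed ball in logarithmic time. Since $\dot\omega$ is bounded along each solution, each solution has a positive minimum inter-transmission time.

**Example 2 (Transmissions in Pairs).** Transmit $-J\omega/h$ with $h=\min\{\tau,\beta/(1+|\omega|)\}$. After the time $h$, transmit $0$, wait for the time $\tau$, and repeat. Integrating (1) shows that each repetition replaces $|J\omega|$ by at most $(\delta+O(\beta))|J\omega|+O(1)$. For small $\beta>0$, the settling time is again logarithmic. Each half-open interval of length $\tau$ contains at most two transmissions.

Table I summarizes the comparison.

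**Table I.** Worst-case behavior from the speed $R$, for sufficiently small errors.

| Transmission constraint | Body | Time to settle in a large fixed ball ($\varepsilon=0<\delta$) | Global boundedness attainable ($\varepsilon,\delta>0$) |
|---|---|---|---|
| Solution-dependent dwell-time | Any | $O(\log R)$ | Yes |
| Two transmissions per period | Any | $O(\log R)$ | Yes |
| Uniform dwell-time | Repeated moment | $O(R)$ | Yes |
| Uniform dwell-time | Triaxial | $e^{\Theta(R)}$ | No |

## VI. Conclusion

For a triaxial body with a small relative actuator error, making the dwell-time uniform changes the attainable detumbling time from logarithmic to exponential. With an absolute error as well, global boundedness is lost. The obstruction lies in the angular velocity dynamics, so the logic that overcomes the topology of the attitude space cannot remove it.

The results are asymptotic in the initial speed, and the lower bounds use errors that vary within a hold. The controllers that establish sharpness use exact state measurements and regulate only the angular velocity. The second-order term in Theorem 1, and the case of errors that are constant on each hold, remain open.

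## Appendix

### A. Proof of Proposition 2

Constants here may depend on $J$ and $\theta$, and $C_0$ is chosen last. By symmetry, we assume $u_2\le0$. Put

$$b=m/k,\qquad\nu=c_1\theta b,\qquad\eta=\nu/(4\rho_0),$$

with $c_1\le1/48$ small. Each error with $\|d\|\le b$ gives $|v|\le Cm$. For large $C_0$, Proposition 1 therefore gives, for $s,t\in[0,h]$,

$$\rho_0/2\le\rho(t)\le2\rho_0,\qquad|r(t)-r(s)|\le\rho_0,\qquad\int_0^h\frac{|v|}\rho\le1. \tag{11}$$

**Step 1: the error.** Choose $a_1,a_3$ with $|a_i-u_i|\le13\nu$ and

$$|a_1|,\ |a_3|,\ |a_1+a_3|,\ |a_1-a_3|\ge4\nu.$$

This is possible because, once $a_1$ is chosen, $a_3$ must avoid only three intervals of length $8\nu$.

Put $\alpha=a_1+a_3$ and $\tilde p=p+\alpha/\rho$. Let $\sigma\in\{-1,1\}$ start with $\sigma\tilde p\ge0$ and change sign whenever $\sigma\tilde p$ reaches $-\eta$. Define $d=v-u$ by

$$v=\big(a_1+\sigma\nu,\ \ u_2+(1-\theta)b\operatorname{sgn}y,\ \ a_3+\sigma\nu\big).$$

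For small $c_1$, we have $\|d\|\le b$.

The switches of $\sigma$ cannot accumulate, since $\tilde p$ is Lipschitz in time and travels $2\eta$ between them. The zeros of $y$ are transversal, since $|xz|\ge\rho^2>2|v_2|$ there. Hence the solution exists on $[0,h]$, and $d$ is piecewise constant.

By (4),

$$\dot p=yp+\alpha+2\sigma\nu,\qquad\dot q=-yq+a_1-a_3.$$

Each of $p$ and $q$ can cross zero in only one direction, so each has at most one zero. Apart from these zeros, $[0,h]$ thus splits into at most three *sector intervals*. On each of them,

$$(v_X,v_Z)=(A,B)\pm\sigma\nu(1,1),\qquad4\nu\le|A|,|B|\le Cm,$$

with $A$ and $B$ constant. By (5), (6) and (11),

$$\frac{\rho(t)^2-\rho_0^2}2\ge u_2\int_0^ty+(1-\theta)b\int_0^t|y|-\nu\int_0^t|Z|-Cm. \tag{12}$$

**Step 2: a lower bound on $\int|y|$.** Proposition 1 gives

$$\Big|\frac d{dt}\frac{\sin2\psi}{2r}-\frac Xr\cos2\psi\Big|\le\frac{Cm}{\rho_0^2},$$

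so $|\int_0^t(X/r)\cos2\psi|\le C/\rho_0$. Since $|\sin\psi|\le X/r\le1$,

$$\cos^2\psi-\frac X{2r}\cos2\psi\ge\frac{\cos^2\psi+|\sin\psi|^3}2\ge\frac13.$$

Together with $|y|\ge(\rho_0/2)\cos^2\psi$, this yields

$$\int_0^t|y|\ge\rho_0t/6-C. \tag{13}$$

**Step 3: an upper bound on $\int y$ across the separatrix.** Define

$$S=\sigma\tilde p+2\eta+\frac{|\alpha|}\rho(1-\cos\psi).$$

This function jumps upward at the switches of $\sigma$, and

$$S\ge\eta+\frac{|\alpha|}\rho(1-\cos\psi)\ge c\,\frac{|\alpha|}\rho\Big(\frac1k+1-\cos\psi\Big).$$

Between switches, $\dot{\tilde p}=y\tilde p+\alpha(1-\cos\psi)+2\sigma\nu-\alpha\dot\rho/\rho^2$. It follows that

$$\dot S-yS\ge2\nu-2\eta y-\frac{Cm^2}{\rho_0^2}-|\alpha|\sin^2\psi+\frac{|\alpha|}\rho X\sin\psi\ge-\frac{2|\alpha|}\rho X|\sin\psi|.$$

In the last step we used $2\eta y\le\nu$, $Cm^2/\rho_0^2\le Cb/C_0\le\nu$, and $|\sin\psi|\le X/\rho$. Consequently,

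$$y\le\frac{\dot S}S+Cf(\psi)X,\qquad f(\psi)=\frac{|\sin\psi|}{1/k+1-\cos\psi}.$$

We have $f\le k$ and $\int_0^{2\pi}f\,d\psi=2\log(1+2k)$. Also, $\int_0^h|X-\dot\psi|\le1$ by (6) and (11). Integration therefore gives

$$\int_s^ty\le\log\frac{S(t)}\eta+Ck+C\log k\int_s^tX.$$

If $\Delta(t)\le C\rho_0^2$, then $S(t)\le C\rho_0$, and hence

$$\int_s^ty\le\log\frac{\rho_0^2}m+Ck+C\log k\int_s^tX. \tag{14}$$

**Step 4: proof of (7).** Put $D(t)=\max\{\Delta(t),m\}$. By (5) and (11),

$$|\Delta(t)-\Delta(s)|\le Cmh\big(\rho_0+\sqrt{\Delta(s)}\big)\le C\rho_0h\,D(s),$$

where we used $m\le\rho_0^2$. Thus

$$D(t)\le C(1+\rho_0h)D(s)\qquad\text{for all }s,t\in[0,h]. \tag{15}$$

On a sector interval starting at $s_0$, put $K=\Delta+2B\int_{s_0}^tZ$. By (5) and (6), there exists $C_1\ge1$ such that

$$|K-\Delta|\le C_1m,\qquad\dot K\operatorname{sgn}A\ge2|A|X-2\nu(X-Z)\ge4\nu X.$$

Since $K$ is monotone, the sector interval splits into at most two intervals, on which $K\le2C_1m$ and $K\ge2C_1m$, respectively.

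On an interval of the first kind, $-C_1m\le K\le2C_1m$, so $\int X\le Ck$. Moreover, $\Delta\le3C_1m$, and (15) gives $D\le C(1+\rho_0h)m$. By (14), $\int y\le CL$ on each of its subintervals.

On an interval of the second kind, $\Delta\ge m$ and $K/2\le\Delta\le2K$. By (5),

$$y\le\dot\chi+CmX/\Delta\le\dot\chi+Ck|\dot K|/K.$$

By (15), we have $|\chi|\le CL$, and the monotone function $\log K$ varies by at most $C\log(2+\rho_0h)$. Again, $\int y\le CL$ on each subinterval.

There are at most six such intervals, so $\int_0^ty\le CL$. Substitute this and (13) into (12), using $-m\le u_2\le0$, $|Z|\le2\rho_0$ and $\nu\le b/48$. We obtain

$$\frac{\rho(t)^2-\rho_0^2}2\ge\frac{b\rho_0t}{24}-CmL.$$

Since $\rho_0\le\rho(t)+\rho_0\le3\rho_0$, this proves (7).

**Step 5: proof of (8).** Now $k,h,\kappa$ are fixed and $m\le D\le e^{-\kappa\rho_0}$. Let $s<t$ be consecutive zeros of $y$, with $y<0$ between them.

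Transversality gives $Z(s)=\rho(s)$ and $Z(t)=-\rho(t)$. Hence $|p(s)|\ge\rho_0$ and $|q(t)|\ge\rho_0$. By (15), $|p(t)|=\Delta(t)/|q(t)|=O(D)$. On the other hand, variation of constants in (4) gives

$$|p(t)|\ge|p(s)|\exp\Big(\int_s^ty\Big)-Cmh.$$

For large $\rho_0$, it follows that $\int_s^t|y|\ge\kappa\rho_0$, and so $t-s\ge\kappa/2$.

Thus $y$ has $O(1)$ zeros in $[0,h]$. On an interval without zeros, $\psi$ stays in an interval of length $\pi$. Therefore $\int_0^hX=O(1)$. Since $\rho=\rho_0+O(m)$ and $\rho-|y|\le|Z|\le X$, we obtain for all $t\le h$

$$\int_0^t|y|\ge\rho_0t-O(1),\qquad\int_0^t|Z|=O(1).$$

Also, (14) gives $\int_0^ty\le\log(1/m)+O(\log\rho_0)$. Hence (12) becomes

$$\frac{\rho(t)^2-\rho_0^2}2\ge m\Big(\frac{1-\theta}k\rho_0t-\log\frac1m-O(\log\rho_0)\Big).$$

The left side equals $\rho_0(\rho(t)-\rho_0)+O(m^2)$, which proves (8). ∎

### B. Proof of Proposition 3

We use the Brunn–Minkowski inequality [12]: for nonempty compact sets $\mathcal A,\mathcal B\subset\mathbb R^3$,

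$$\operatorname{vol}(\mathcal A+\mathcal B)^{1/3}\ge\operatorname{vol}(\mathcal A)^{1/3}+\operatorname{vol}(\mathcal B)^{1/3}.$$

Let $F$ be the vector field of (3) with $d=0$. It is divergence-free, so its flow $\Phi_t$ preserves volume. Put $\mathcal B=\{w:\|w\|\le m/(2k)\}$. The states reachable by time $1/2$, enlarged by $\mathcal B$, lie in a ball. Let $\Lambda$ be a Lipschitz constant of $F$ on this ball for the norm $\|\cdot\|$, and choose $s=1/(2N)\le1/\Lambda$ with $N$ an integer.

Let $\mathcal R_0$ consist of the initial state, and put $\mathcal R_{i+1}=\Phi_s(\mathcal R_i)+s\mathcal B$ for $i<N$. By induction, each point of $\mathcal R_i$ is reachable at time $is$. Indeed, for $\zeta\in\mathcal R_i$ and $w\in\mathcal B$, the curve $\Phi_t(\zeta)+tw$ solves (3) on $[0,s]$ with

$$d=w+F(\Phi_t(\zeta))-F(\Phi_t(\zeta)+tw),\qquad\|d\|\le2\|w\|\le m/k.$$

Applying the Brunn–Minkowski inequality $N$ times gives $\operatorname{vol}(\mathcal R_N)\ge\operatorname{vol}(\mathcal B)/8\ge c(m/k)^3$.

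Let $\bar\rho$ be the maximum of $\rho$ on $\mathcal R_N$. On this set, $|y|,|Z|\le\bar\rho$. Proposition 1 and $r-\rho\le X\le r$ also give $|X-r(0)|\le Cm+\bar\rho$. Summing over the four sectors, we get $\operatorname{vol}(\mathcal R_N)\le C\bar\rho^2(m+\bar\rho)$. The two volume bounds imply $\bar\rho\ge ck^{-3/2}m$. ∎

### C. Proof of Proposition 4

As long as $\rho$ and $\Delta$ are within a factor $2$ of their initial values, both $x$ and $\rho$ are at least $\sqrt\Delta$. Proposition 1 then gives

$$\Big|\frac{\dot\psi}x-1\Big|\le\frac m\Delta,\qquad\Big|\frac{d\Delta}{d\psi}\Big|\le Cm,\qquad\Big|\frac{d\log\rho}{d\psi}\Big|\le\frac{Cm}\Delta.$$

Hence a half-turn is completed within this range, with $\rho\sim\rho_0$, $|\Delta-\Delta_0|\le Cm$, and

$$\dot\psi\sim x\sim\sqrt{\Delta_0+\rho_0^2\sin^2\psi}.$$

By periodicity in $\psi$,

$$\int|y|\sim\int_0^\pi\frac{\rho_0|\cos\psi|\,d\psi}{\sqrt{\Delta_0+\rho_0^2\sin^2\psi}}=2\operatorname{arsinh}\frac{\rho_0}{\sqrt{\Delta_0}}\sim\ell.$$

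The duration multiplied by $\rho_0$ is asymptotic to the same integral with $|\cos\psi|$ replaced by $1$. This replacement adds at most $\int_0^\pi\sin\psi\,d\psi=2$. ∎
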